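# THE EXACT PRIVACY OF SELECTION FROM ONE GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to select privately is to perturb a vector of scores and report the vertex of a polytope that the perturbed scores favor. A recent theorem expresses the exact pure privacy of this mechanism, for every log-concave noise, through the intersection of two convex sets: the privacy body of the noise and a tangent cone of the polytope. We give a short proof of the full theorem. After smoothing, the negative log-gradient of the probability that a vertex wins lies in the body, by post-processing, and in the tangent cone, by monotonicity. The mean value theorem then gives the upper bound, and group privacy with Markov's inequality gives the lower bound. The proof needs no conjugate function, recession function or infimal convolution, and it does not use Prékopa's theorem.

## 1 INTRODUCTION

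Several basic tools of differential privacy (Dwork et al., 2006) are one algorithm run with different noise. The exponential mechanism (McSherry & Talwar, 2007), report noisy max (Dwork & Roth, 2014) and permute-and-flip (McKenna & Sheldon, 2020; Ding et al., 2021) return the best candidate after Gumbel, Laplace or exponential noise has been added to the scores. Letting the candidates be the vertices of a polytope brings in subsets, rankings and assignments.

Anonymous (2026) determined the exact privacy of this whole family. Their formula sees the noise only through a convex set, its privacy body, and only through the part of that set inside the tangent cones of the polytope. In their proof the intersection emerges from a duality computation, as the domain of the conjugate of an infimal convolution. *Is there a vector, read directly from the mechanism, that governs its privacy and visibly belongs to both sets?*

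### 1.1 Our Results

There is, and it gives a short proof of the main theorem of Anonymous (2026):

$$\varepsilon_{\text{exact}}=\max_{v\in\operatorname{vert}Q}\ \sup_{z\in T_v\cap B(Z)}h_A(z).\tag{1}$$

Here $Q$ is the polytope, $T_v$ its tangent cone at $v$, $B(Z)$ the privacy body of the noise, and $h_A$ the support function of the allowed score shifts.

Let $p(w)$ be the probability that $v$ wins at the scores $w$. The vector is $-\nabla\log p(w)$. It lies in $B(Z)$ because the winner reveals no more than the noisy scores do (Lemma 1). It lies in $T_v$ because adding a score vector that favors $v$ cannot hurt $v$. The privacy loss under a shift $d$ is the inner product of $d$ with this vector at an intermediate point, which is the upper bound in (1). Averaging $p$ against a narrow Gaussian makes the argument valid even where $p$ vanishes or has no gradient (Lemma 2).

The exponential mechanism shows both memberships. With softmax probabilities $\pi_i(w)\propto e^{\lambda w_i}$, the vector for candidate $j$ is $\lambda(\pi(w)-e_j)$. It points from $e_j$ into the simplex, and it lies in $[-\lambda,\infty)^m$, the body of Gumbel noise of rate $\lambda$.

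We prove (1) with no assumption on the smoothness or support of the noise or on the dimension of $Q$, and with infinite values allowed. We also prove the identity for arbitrary closed convex cones with nonempty interior on which Anonymous (2026) base their analysis of the sparse vector technique (Lemma 3). Appendices B and C contain the complete proofs.

### 1.2 Related Work

The closest work is Anonymous (2026), which contains the only earlier proof of (1) that we know. The privacy body and the statements of Lemma 3 and Theorem 1 are theirs, and Lemma 1 follows from their Lemma A.1. We keep three of their steps and prove them again here: the reduction from polytopes to cones, the use of Markov's inequality, and the argument that the origin is interior to the body. We replace their proof of Lemma 1(a) and their duality computation, and we remove Prékopa's theorem (Prékopa, 1973) from the lower bound. Earlier, Shekelyan & Loukides (2022) gave an upper bound for top-$k$ selection with independent noise.

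Bounding a log-gradient is a known route to privacy. Koufogiannis et al. (2015, Section 2.2) use a bound on its dual norm, and Zou (2026) obtains such a bound by smoothing the input. For perturbed leaders on the simplex, Abernethy et al. (2019, Proposition 3.5) combine a derivative bound with the sign pattern of the derivatives of the choice probabilities. That pattern plays the role of our tangent cone. Lemma 2 is modeled on the classical fact that the log-gradient of a convolution is an average of the log-gradients of either factor (see Saumard & Wellner, 2014, Section 7.1). The dilation in the proof of Lemma 1 is a standard device for log-concave functions, and the iteration in the lower bound is group privacy (Dwork & Roth, 2014). Our contribution is to show that these elementary ideas suffice for the exact formula.

## 2 Preliminaries

The setting is that of Anonymous (2026).

**Definition 1** (Noisy argmax)**.** Fix a polytope $Q\subset\mathbb R^m$ with at least two vertices and a random vector $Z$ with a log-concave density $f$ on $\mathbb R^m$. For scores $w\in\mathbb R^m$, put
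$$M_Z(w)=\operatorname*{arg\,max}_{x\in\operatorname{vert}Q}\ \langle w+Z,x\rangle .$$

A tie requires $w+Z$ to lie on one of finitely many hyperplanes, so ties have probability zero.

**Definition 2** (Exact privacy)**.** For a nonempty set $A\subseteq\mathbb R^m$ of allowed shifts,
$$\varepsilon_{\text{exact}}(M_Z)=\sup\ \log\frac{\Pr[M_Z(w)\in S]}{\Pr[M_Z(w+d)\in S]} .$$
The supremum runs over all $w\in\mathbb R^m$, $d\in A$ and $S\subseteq\operatorname{vert}Q$ that make the numerator positive. A zero denominator gives $+\infty$.

The original definition also asks that $A=-A$ and that $h_A$ be finite on $Q-Q$. We need neither condition.

The support function of a set $K$ is $h_K(d)=\sup_{\theta\in K}\langle\theta,d\rangle$. The polar of a cone $C$ is $C^\circ=\{\theta:\langle\theta,y\rangle\le0\text{ for all }y\in C\}$. The tangent cone at a vertex $v$ is $T_v=\operatorname{cone}(Q-v)$. For a Borel set $S\subseteq\mathbb R^m$ we write
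$$p_S(w)=\Pr[w+Z\in S]=\int_S f(y-w)\,dy .$$

**Definition 3** (Privacy body)**.** Let $\Theta=\{\theta:\mathbb E\,e^{-\langle\theta,Z\rangle}<\infty\}$. Its closure is the *privacy body* $B=B(Z)$.

Both $\Theta$ and $B$ contain the origin, and both are convex because the exponential function is convex.

## 3 Stable Functions

The noise and the polytope constrain a winning probability in the same form, which we now name.

**Definition 4** (Stability)**.** Let $K$ be a closed convex set containing the origin. A function $p:\mathbb R^m\to[0,\infty)$ is *$K$-stable* if
$$p(w)\le e^{h_K(d)}\,p(w+d)\qquad\text{for all }w\text{ and all }d\text{ with }h_K(d)<\infty .$$

The constraint from the noise holds for every event.

**Lemma 1** (Stability from the noise)**.**

(a) *For every Borel set $S$, the function $p_S$ is $B$-stable.*

(b) *If $\theta\in B$ and $0\le s<1$, then $s\theta\in\Theta$.*

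A log-concave density is the infimum of the exponential functions above it, and one inequality places the slope of each of them in the body. Part (b) follows from (a) (Appendix B.1).

**Lemma 2** (Intersection)**.** *Let $p\ge0$ be bounded, continuous and not identically zero. If $p$ is $K$-stable and $L$-stable, then it is $(K\cap L)$-stable.*

For a smooth positive function, $K$-stability says exactly that $-\nabla\log p$ takes its values in $K$, and then the lemma is immediate. Smoothing gives the general case (Appendix B.2).

## 4 Cones and Polytopes

When the event is a convex cone, monotonicity supplies a second constraint, and the two together are sharp.

**Lemma 3** (Cone identity; Anonymous, 2026)**.** *For every closed convex cone $C$ with nonempty interior and every $d\in\mathbb R^m$,*
$$\sup_{w:\,p_C(w)>0}\log\frac{p_C(w)}{p_C(w+d)}=h_{B\cap C^\circ}(d).$$

Moving $w$ by an element of $C$ cannot decrease $p_C$, which says that $p_C$ is $C^\circ$-stable. Lemmas 1 and 2 then give the upper bound. For the lower bound we apply the shift $n$ times and compare with Markov's inequality (Appendix C.1).

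**Theorem 1** (Exact privacy; Anonymous, 2026)**.** *For all $Q$, $Z$ and $A$ as in Section 2,*
$$\varepsilon_{\text{exact}}(M_Z)=\max_{v\in\operatorname{vert}Q}\ \sup_{z\in T_v\cap B(Z)}h_A(z).$$

This is Lemma 3 for the cones $T_v^\circ$ on which the vertices win (Appendix C.2).

## 5 Discussion

The table compares the two proofs step by step.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| From the density to the body | Conjugate of $-\log f$, two inclusions between domains, duality for recession functions | Exponential majorants and inequality (B.1) |
| Upper bound | Translation inside the cone, an infimal convolution, its closedness, its conjugate, biconjugation | A smoothed gradient lies in two sets |
| Lower bound | Region where $p_C>0$, Prékopa's theorem, slopes along a ray, Markov's inequality | Group privacy and Markov's inequality |
| From cones to polytopes | Normal cones | The same |

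The shorter argument also locates the role of log-concavity, which enters only in Lemma 1(a). Lemma 3 and Theorem 1 therefore hold for any noise that has a density and satisfies the conclusion of Lemma 1(a). An example is $Z+X$, with $Z$ log-concave and $X$ bounded and independent of $Z$, such as a finite mixture of translated Laplace distributions. Adding $X$ leaves $\Theta$ unchanged and replaces $p_S$ by an average of its translates, which is still $B$-stable.

## AI USE STATEMENT

The text and proofs of this paper were written by Claude, an AI system.

## REPRODUCIBILITY STATEMENT

Appendix A states the textbook facts about convexity that we use. Appendices B and C prove all four results from them, without relying on any result of Anonymous (2026).

## REFERENCES

Jacob Abernethy, Young Hun Jung, Chansoo Lee, Audra McMillan, and Ambuj Tewari. Online learning via the differential privacy lens. In *NeurIPS*, 2019. arXiv:1711.10019.

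Anonymous. The convex geometry of private selection, 2026. Under review at ICLR 2027.

Zeyu Ding, Daniel Kifer, Sayed M. Saghaian N. E., Thomas Steinke, Yuxin Wang, Yingtai Xiao, and Danfeng Zhang. The Permute-and-Flip mechanism is identical to Report-Noisy-Max with exponential noise, 2021. arXiv:2105.07260.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pp. 265–284, 2006.

Fragkiskos Koufogiannis, Shuo Han, and George J. Pappas. Gradual release of sensitive data under differential privacy, 2015. arXiv:1504.00429.

Ryan McKenna and Daniel R. Sheldon. Permute-and-Flip: A new mechanism for differentially private selection. In *NeurIPS*, 2020.

Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, pp. 94–103, 2007.

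András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Adrien Saumard and Jon A. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys*, 8:45–114, 2014. arXiv:1404.5886.

Michael Shekelyan and Grigorios Loukides. Differentially private top-k selection via canonical Lipschitz mechanism, 2022. arXiv:2201.13376.

Zongrui Zou. Pure differentially private query release via Laplace input smoothing, 2026. arXiv:2611.04721.

## A Convex Analysis

We use three forms of the separating hyperplane theorem and one property of segments. The numbers refer to Rockafellar (1970).

**(F1)** A lower semicontinuous convex function $\mathbb R^m\to(-\infty,+\infty]$ is the pointwise supremum of the affine functions below it (Theorem 12.1).

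**(F2)** If $K$ is nonempty, closed and convex, and $\langle\theta,u\rangle\le h_K(u)$ for all $u$, then $\theta\in K$ (Theorem 13.1). For a closed convex cone $C$ this gives $C^{\circ\circ}=C$, so $h_{C^\circ}$ is $0$ on $C$ and $+\infty$ elsewhere.

**(F3)** If the origin belongs to a convex set $K$ but not to its interior, then $h_K(u)=0$ for some $u\ne0$ (Corollary 11.6.1).

**(F4)** If the origin is interior to a convex set $K$, then $s\theta\in K$ for all $\theta\in\operatorname{cl}K$ and $0\le s<1$ (Theorem 6.1).

As usual, we take the version of the density for which the convex function $-\log f$ is lower semicontinuous. Passing to this version changes $f$ only on the boundary of the convex set $\{f>0\}$ (Theorem 7.4), which has measure zero.

## B Proofs for Section 3

### B.1 Stability from the Noise

**Lemma 1** (Stability from the noise)**.**

(a) *For every Borel set $S$, the function $p_S$ is $B$-stable.*

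(b) *If $\theta\in B$ and $0\le s<1$, then $s\theta\in\Theta$.*

*Proof.* We show that every exponential function above $f$ has its slope in $B$, and then take the infimum.

(a) Let $g(x)=c\,e^{\langle\theta,x\rangle}$ satisfy $g\ge f$. Fix a point $a$ with $f(a)>0$, and let $0<s<1$. Using first $f^s\le g^s$ and then log-concavity,
$$f(x)\,e^{-s\langle\theta,x\rangle}\ \le\ c^s f(x)^{1-s}\ \le\ \Big(\frac{c}{f(a)}\Big)^{s} f\big((1-s)x+sa\big).\tag{B.1}$$
The right side is integrable in $x$, so $s\theta\in\Theta$. Letting $s\uparrow1$ gives $\theta\in B$. Hence, when $h_B(d)<\infty$,
$$f(x)\le g(x)=e^{\langle\theta,d\rangle}g(x-d)\le e^{h_B(d)}g(x-d).$$
By (F1) for $-\log f$, the infimum of $g(x-d)$ over all such $g$ is $f(x-d)$. Thus $f(x)\le e^{h_B(d)}f(x-d)$. Put $x=y-w$ and integrate over $y\in S$.

(b) By (F4) it suffices to show that the origin is interior to $\Theta$. Otherwise (F3) gives $u\ne0$ with $h_B(u)=h_\Theta(u)=0$. By (a), every ball $U$ then satisfies $\Pr[Z\in U]\le\Pr[nu+Z\in U]$ for all $n\ge1$. The right side tends to $0$, so every ball has probability zero, which is impossible. □

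### B.2 Intersection

**Lemma 2** (Intersection)**.** *Let $p\ge0$ be bounded, continuous and not identically zero. If $p$ is $K$-stable and $L$-stable, then it is $(K\cap L)$-stable.*

*Proof.* We smooth, differentiate, and apply the mean value theorem.

Let $G$ be a standard Gaussian vector, let $\sigma>0$, and put $P(w)=\mathbb E\,p(w+\sigma G)$. This convolution with a Gaussian density is smooth because $p$ is bounded, and positive because $p$ is positive on an open set. As an average of translates of $p$, it is $K$-stable and $L$-stable.

Let $\theta(w)=-\nabla\log P(w)$. For every $u$ with $h_K(u)<\infty$, stability under the shifts $tu$ gives
$$\langle\theta(w),u\rangle=\lim_{t\downarrow0}\frac1t\log\frac{P(w)}{P(w+tu)}\le h_K(u).$$
So $\theta(w)\in K$ by (F2), and likewise $\theta(w)\in L$. By the mean value theorem, some $\xi$ between $w$ and $w+d$ satisfies
$$\log\frac{P(w)}{P(w+d)}=\langle\theta(\xi),d\rangle\le h_{K\cap L}(d).$$
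Thus $P(w)\le e^{h_{K\cap L}(d)}P(w+d)$ whenever the exponent is finite. As $\sigma\downarrow0$, $P\to p$ pointwise by bounded convergence, and the inequality passes to $p$. □

## C Proofs for Section 4

### C.1 The Cone Identity

**Lemma 3** (Cone identity; Anonymous, 2026)**.** *For every closed convex cone $C$ with nonempty interior and every $d\in\mathbb R^m$,*
$$\sup_{w:\,p_C(w)>0}\log\frac{p_C(w)}{p_C(w+d)}=h_{B\cap C^\circ}(d).$$

*Proof.* The upper bound intersects two stability properties, and the lower bound repeats the shift.

Write $p=p_C$, and let $\ell$ be the supremum on the left. The function $p$ takes values in $[0,1]$. It is continuous because translation is continuous in $L^1$, and it is not identically zero because $\int p=\operatorname{vol}(C)>0$.

*Upper bound.* By Lemma 1(a), $p$ is $B$-stable. For $y\in C$ we have $C+y\subseteq C$, so $p(w)\le p(w+y)$. By (F2) this says that $p$ is $C^\circ$-stable. Lemma 2 gives $\ell\le h_{B\cap C^\circ}(d)$.

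*Lower bound.* We may assume $\ell<\infty$. Then $p(w)\le e^\ell p(w+d)$ for all $w$, trivially so where $p(w)=0$. Fix $w$ with $p(w)>0$, and let $\theta\in\Theta\cap C^\circ$. Since $e^{-\langle\theta,y\rangle}\ge1$ for $y\in C$, iteration and Markov's inequality give, for every $n\ge1$,
$$0<p(w)\le e^{n\ell}\,p(w+nd)\le e^{n(\ell-\langle\theta,d\rangle)}\ \mathbb E\,e^{-\langle\theta,w+Z\rangle}.$$
The expectation is finite and does not depend on $n$, so $\ell\ge\langle\theta,d\rangle$. For $\theta\in B\cap C^\circ$, Lemma 1(b) lets us apply this to $s\theta$ and send $s\uparrow1$. Hence $\ell\ge h_{B\cap C^\circ}(d)$. □

### C.2 Exact Privacy

**Theorem 1** (Exact privacy; Anonymous, 2026)**.** *For all $Q$, $Z$ and $A$ as in Section 2,*
$$\varepsilon_{\text{exact}}(M_Z)=\max_{v\in\operatorname{vert}Q}\ \sup_{z\in T_v\cap B(Z)}h_A(z).$$

*Proof.* Each vertex wins on a cone to which Lemma 3 applies.

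The vectors $y$ for which $v$ maximizes $\langle y,\cdot\rangle$ over $Q$ form the closed convex cone $C_v=T_v^\circ$. Some $y$ strictly prefers the vertex $v$ to each of the finitely many other vertices, and such a $y$ is interior to $C_v$. The cone $T_v$ is finitely generated, hence closed, so $C_v^\circ=T_v$ by (F2). Since ties have probability zero, $\Pr[M_Z(w)=v]=p_{C_v}(w)$.

An inequality $\Pr[M_Z(w)=v]\le e^\varepsilon\Pr[M_Z(w+d)=v]$ that holds for every $v$ can be summed over $v\in S$. So single vertices suffice in Definition 2, and Lemma 3 gives
$$\varepsilon_{\text{exact}}(M_Z)=\max_v\ \sup_{d\in A}\ \sup_{z\in T_v\cap B}\langle z,d\rangle=\max_v\ \sup_{z\in T_v\cap B}h_A(z).\qquad\square$$
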